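# Paying Only for the Arms That Change: Minimax Regret of Linear Bandits under Context-Dependent Changes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A change in a user's interests usually alters the rewards of some items and leaves the rest alone. Wu, Wang, Li and Wang proposed to exploit this in linear contextual bandits. However, their regret bound, like later bounds in terms of the number of changes, charges every change in full.

We determine what context-dependent changes cost. Let the arm pools be an arbitrary oblivious sequence in $\mathbb R^d$, each of rank at most $\kappa$. Suppose that the arms affected by change $c$ have expected rank at most $s_c$ in each later pool, where $s_c$ may be far below one. We prove that the minimax regret is $\tilde\Theta\big(\sqrt{dT(\kappa+\sum_c s_c)}\big)$. Our algorithm is told nothing about the changes, and it needs no sparsity, detectability or context-diversity assumption. The key is a structure theorem: random sampling of the arms, without any reward information, sorts them online into logarithmically many classes, and a class can change often only if it is small. The optimal algorithm is not computationally efficient; a polynomial-time variant loses a factor $\sqrt d$.

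**KEYWORDS:** Non-stationary bandits; change-invariant arms; random sampling; minimax regret

## 1 INTRODUCTION

A recommender system learns a user's preferences while those preferences move. Linear contextual bandits are a standard model for the learning problem [19]. Their non-stationary versions usually handle a change by forgetting old observations or starting a new model.

Wu et al. [23] pointed out that this is wasteful. A change of the bandit parameter does not affect arms whose context vectors are orthogonal to it. They called such arms *change-invariant* and the others *change-sensitive*. Their algorithm, DenBand, keeps old models and reuses them on invariant arms, and it performs well empirically. Its regret bound, however, is $\tilde O(\Gamma d\sqrt{S_{\max}})$ for $\Gamma$ changes and longest stationary period $S_{\max}$, under a detectability assumption. This bound does not improve when more arms are invariant. The question behind their work thus remained open: if each change affects a fraction $\rho$ of the offered arms, can a learner pay for $\rho\Gamma$ changes instead of $\Gamma$?

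The difficulty is that all arms share one parameter. The sensitive sets are unknown, differ from change to change, and may overlap arbitrarily. Observations of sensitive arms contaminate the estimates for invariant ones. Moreover, frequently changing arms need more exploration, and the learner is not told which arms these are.

We answer the question affirmatively. For pools of $K$ arms, our algorithm has regret

$$\tilde O\Big(\sqrt{KdT\,(1+\rho\Gamma)}\Big)$$

without knowing $\rho$ or $\Gamma$. For example, when $\Gamma=1/\rho=T^{1/3}$, bounds of order $\sqrt{\Gamma T}$ give $T^{2/3}$, whereas ours gives the stationary rate $\sqrt T$. The general theorem holds for every fixed sequence of pools and parameters. It charges an offered arm the reciprocal of the time since its own reward last changed.

The main idea is that a change affecting few arms is sparse in a basis sampled at random from the offered arms. A low sampling rate gives a basis that few changes touch, and a high rate gives one that covers more arms. We serve each arm at the lowest rate that covers it and explore it accordingly.

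We also prove a matching lower bound and two limits on extensions. The rate becomes at least $T^{2/3}$ if only the optimal arm is charged, or if linear rewards are replaced by a general finite class.

## 2 RELATED WORK

Piecewise-stationary bandits were studied by Garivier and Moulines [9]. Auer et al. [1] and Chen et al. [2] obtained $\sqrt{\Gamma T}$ rates without knowing $\Gamma$. Wei and Luo [22] obtained $\tilde O(d\sqrt{(1+\Gamma)T})$ for linear bandits with a fixed pool. For gradual drift, see Cheung et al. [3] and, with changing pools, Hu et al. [13]. These works measure non-stationarity by a global count or a variation budget.

Several works exploit locality. Ding et al. [6] allow arm-specific change points when each arm has its own parameter. Suk and Kpotufe [21] study Lipschitz rewards and discard shifts that are insignificant or never experienced, but each remaining shift counts in full. Lazzaretto et al. [18] reduce the dimension by learning one fixed invariant subspace from offline data. They assume uncorrelated feature components and a constant parameter during the online phase. Khosravi and Huo [16] consider parameters in a switching low-dimensional subspace. With i.i.d. contexts of known law, one can analyze each context separately, following Neu and Olkhovskaya [20]. That reduction is unavailable for arbitrary pools. To our knowledge, no earlier bound for linear bandits with arbitrary pools charges a change by the share of arms it affects.

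Our sampling argument is inspired by random sampling in matroids [14], code sparsification [15], and uniform and online row sampling [4, 5]. We use exponential weights with sparsity priors [10] or restart priors [12], and the online Newton step [11]. Arm selection is a multi-rate version of the log-determinant rule of Foster et al. [7], which builds on [8]. The tuning procedure adapts the random replays of [1, 2, 22]. From Zhang's algorithm for adversarial multi-armed bandits [24] it takes three ideas: separate training and testing rounds, challengers on dyadic intervals, and raising the learning rate when challengers succeed. Our contributions are the per-arm measure of change, the structure theorem, and the resulting minimax rate.

## 3 METHODOLOGY

We define the model and the measure of change, describe the algorithm, and then state its guarantees. Proofs are in the appendix.

### 3.1 Problem Setups

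In round $t\le T$ the learner sees a finite nonempty pool $\mathcal A_t\subset\mathbb R^d$, selects $x_t\in\mathcal A_t$, and observes $r_t=x_t^\top\theta_t+\eta_{t,x_t}$. Arms and parameters have Euclidean norm at most one. The noises are independent and satisfy $\mathbb E e^{\lambda\eta}\le e^{\lambda^2/2}$ for all $\lambda$. The sequence $(\mathcal A_t,\theta_t)$ is arbitrary but fixed before play. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}x^\top\theta_t-x_t^\top\theta_t\Big).$$

The *rank* of a set of arms is the dimension of its span. The learner knows $T$ and a bound $\kappa\in\{1,\dots,d\}$ on the rank of the pools. For pools of $K$ arms it can take $\kappa=\min\{K,d\}$.

**Definition 1.** The *age* $\tau_t(x)$ of arm $x$ at time $t$ is the largest $k\in\{1,\dots,t\}$ such that $|x^\top(\theta_{t'}-\theta_t)|\le k^{-1/2}$ for all $t-k<t'\le t$. The *exposure* of an interval $I$ is

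$$\Lambda(I)=\sum_{t\in I}v_t,\qquad v_t=\max_{\substack{X\subseteq\mathcal A_t\\ X\text{ linearly independent}}}\ \sum_{x\in X}\frac1{\tau_t(x)} .$$

We write $\Lambda=\Lambda([1,T])$.

Note that $v_t\le\kappa$. A change orthogonal to $x$ does not affect the age of $x$. We do not restrict how often $\theta_t$ changes.

For the upper bound, assume that $T\ge4$ is a power of two; padding with pools $\{0\}$ changes neither regret nor exposure. Assume also $d\le T$, since otherwise the bound is trivial. Put $L=1+\log_2T$, $H=L+1$ and $m=2dL$.

### 3.2 A Dynamic Ensemble with Sampled Witnesses

The learner must decide which arms can share a model, how much to explore each arm, and how to tune itself without knowing $\Lambda$. An *ensemble* makes the first two decisions, and *auditors* make the third.

An ensemble takes an interval $I$, a power of two $n$ with $|I|\le n\le T$, and a guess $\beta\ge1$. In each round it proposes a distribution $q_t$ on the pool. A round may be *hidden* from it, in which case it treats the pool as $\{0\}$. Hiding rounds can only lower the exposure.

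**Witness Sampling.** Number the rounds of $I$ from $0$. Set $\ell_0=n$. For $1\le b<|I|$, let $\ell_b$ be the largest power of two dividing $b$. *Block* $b$ consists of the rounds in $[b,b+\ell_b)$, and we write $b\ni t$ if it contains $t$. The blocks containing $t$ are $t$ itself and the numbers obtained by repeatedly erasing its lowest binary one. Thus each round lies in at most $L$ blocks, and $\sum_b\ell_b\le nL$.

For each block $b$ and each $w\in W=\{1,2,4,\dots,T\}$, keep an initially empty list $S_{b,w}$ of arms, called *witnesses*. Let

$$A_{b,w}=\tfrac1T\mathbf I+\sum_{z\in S_{b,w}}zz^\top .$$

The list *covers* $x$ if $x^\top A_{b,w}^{-1}x\le1$.

In round $t$, for each $b\ni t$ and $w\in W$, run the following process for $w/\ell_b$ units of auxiliary time. Choose a maximal linearly independent set $X$ of uncovered arms in $\mathcal A_t$, and give each member an exponential clock of rate one. When a clock rings, append that arm to the list and recompute $X$. We will see that every list has fewer than $m$ entries.

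After this sampling, the *level* of $x\in\mathcal A_t$ is the least $w$ such that $S_{b,w}$ covers $x$ for every $b\ni t$. Let $\mathcal A_{t,w}$ be the arms of level $w$, and let $\kappa_{t,w}$ be their rank. If some arm has no level, the round is *lost*: the ensemble proposes an arbitrary arm and ignores its reward. The sampling uses no rewards.

**Bandit Experts.** Each level $w$ has its own family of experts with a prior $\pi$. An expert outputs a vector $u_t$ in each round. We give two options, with an associated factor $\chi$.

*Option 1: Sparse experts ($\chi=1$).* An expert is an array $(y_{b,i})_{b<n,\,i\le m}$ with entries in $\frac1T\mathbb Z\cap[-2,2]$. With $z_{b,i}$ the $i$th witness of $S_{b,w}$, it outputs

$$u_t=\sum_{b\ni t}A_{b,w}^{-1}\sum_{i\le|S_{b,w}|}y_{b,i}\,z_{b,i},\tag{1}$$

using the current lists and matrices. Under $\pi$ the entries are independent. Each is nonzero with probability $1/(2Tm)$, and is then uniform on the $4T$ nonzero values.

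*Option 2: Restart experts ($\chi=d$).* An expert is a set of rounds, each included independently with probability $1/(2T)$. Its state $(u,V)$ starts at $(0,\mathbf I)$ and is reset at the start of these rounds. It outputs $u$. On an observation $(x,r)$ of level $w$, it sets $V'=V+xx^\top$. It then projects $u-V'^{-1}x(x^\top u-r)$ onto the unit ball in the $V'$-norm to obtain $u'$.

**Model Update.** Rescale each output to $\bar u_t=u_t/\max\{1,\max_{x\in\mathcal A_{t,w}}|x^\top u_t|\}$. Weights start at $\pi$. An observation $(x_t,r_t)$ of level $w$ multiplies the weight of each expert of that level by $\exp(-(x_t^\top\bar u_t-r_t)^2/4)$. The estimate $\hat\theta_{t,w}$ is the weighted average of the vectors $\bar u_t$ before the update in round $t$.

**Arm Selection.** For $x\in\mathcal A_{t,w}$ put $\hat r(x)=x^\top\hat\theta_{t,w}$. Define

$$\gamma=\sqrt{\frac{dn}{H\chi\kappa\beta}},\qquad D_t=\sum_w w\,\kappa_{t,w},\qquad \Sigma_w(q)=\sum_{x\in\mathcal A_{t,w}}q(x)xx^\top .$$

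Inverses and determinants of $\Sigma_w$ are taken on the span of $\mathcal A_{t,w}$. The proposal $q_t$ is any distribution $q$ for which these matrices are invertible and

$$\hat r(x)-\mathbb E_q\hat r+\frac w\gamma\,x^\top\Sigma_w(q)^{-1}x\le\frac{2D_t}\gamma\qquad\text{for all }w\text{ and }x\in\mathcal A_{t,w}.\tag{2}$$

Appendix 6.3 shows that such a $q$ exists and can be found in polynomial time. Restart experts with the same last reset have the same state, so their weights can be merged. Option 2 therefore runs in time polynomial in $d$, $T$ and the pool size.

**Bandit Auditors.** Let $G=C_0L^3\sqrt{H\chi\kappa d}$, where $C_0\ge1$ is the absolute constant of Lemma 2. An auditor is a short-lived ensemble that tests whether it can beat the main one. A *dyadic interval* is a set $\{k2^j+1,\dots,(k+1)2^j\}$.

> **Algorithm 1.** Run epochs with $\beta=1,4,16,\dots$ An epoch starting in round $a$ creates a main ensemble with inputs $([a,T],T,\beta)$. Call a dyadic interval $I\subseteq[a,T]$ *eligible* if $|I|\le T/\beta$. In each round $t$:
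>
> 1. For each eligible $I$ starting at $t$, launch an auditor with probability $p_I=\sqrt{\beta|I|/T}$. It is an ensemble with inputs $(I,|I|,1)$ and a score $Z_I=0$.
> 2. Compute the main proposal and flip a fair coin.
> 3. On heads (a *training round*), play the main proposal and update the main ensemble. Hide the round from the auditors.
> 4. On tails (an *audit round*), let the running auditors compute their proposals, and draw $J_t$ uniformly from $\{\mathrm{ref},0,\dots,L-1\}$. If $J_t=j$ and an auditor of length $2^j$ is running, play its proposal and update it. Otherwise play the main proposal without an update.
> 5. In an audit round, add $Hr_t(\mathbf 1\{J_t=j\}-\mathbf 1\{J_t=\mathrm{ref}\})$ to the score of each running auditor, where $2^j$ is its length.
> 6. Stop an auditor when $I$ ends or $|Z_I|\ge6G\sqrt{|I|}$. If $Z_I\ge6G\sqrt{|I|}$, it raises an *alarm*.
> 7. Once the epoch has at least $2L\beta$ alarms, end it and discard its ensembles.

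### 3.3 Regret Analysis

The first theorem says that level $w$ has total size about $dn/w$ and undergoes about $w(\kappa+\Lambda(I))$ changes. The product of these two quantities governs the regret, and it does not depend on $w$.

**Theorem 1 (Structure of context-dependent changes).** *Run witness sampling on an interval $I$. The expected number of lost rounds is at most $2dL^2$. For every $w\in W$,*

$$\mathbb E\sum_{t\in I}\kappa_{t,w}\le\frac{4dL^2n}{w}.\tag{3}$$

*Moreover, there is a random variable $Q_w$, determined by the sampling, with $\mathbb EQ_w\le w(\kappa+4L\Lambda(I))$, such that*

$$\sum_{t\in I}\ \max_{x\in\mathcal A_{t,w}}\big(x^\top(u_t-\theta_t)\big)^2\le L(4L+Q_w)\tag{4}$$

*holds for each of the following:*

*(i) some sparse expert (1) with at most $Q_w$ nonzero entries;*

*(ii) some sequence $u_t$ in the unit ball that changes at most $2Q_w$ times.*

A maximum over an empty set is zero. In the next two lemmas, the hidden rounds are fixed in advance. In every other round, an independent coin with success probability at least $1/H$ decides whether the proposal is played and the ensemble is updated. Put

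$$e_{t,w}^2=\sum_{x\in\mathcal A_{t,w}}q_t(x)\big(x^\top(\hat\theta_{t,w}-\theta_t)\big)^2,$$

with $e_{t,w}=0$ in lost rounds.

**Lemma 1.** *For an absolute constant $C_1$ and every $w\in W$, we have $\mathbb E\sum_te_{t,w}^2\le C_1H\chi L^2w(\kappa+\Lambda(I))$.*

The *regret of a proposal* $q_t$ is $\max_{x\in\mathcal A_t}x^\top\theta_t-\mathbb E_{x\sim q_t}x^\top\theta_t$, whether or not it is played.

**Lemma 2.** *For a suitable absolute constant $C_0$, if $\Lambda(I)\le\kappa\beta$, then the ensemble's proposals in the rounds that are not hidden have total expected regret at most $G\sqrt{\beta n}$.*

The auditors remove the need for a correct guess.

**Theorem 2 (Regret bound).** *For every sequence of pools and parameters, Algorithm 1 satisfies*

$$R(T)=O\Big(L^{11/2}\sqrt{\chi\,dT\,(\kappa+\Lambda)}\Big).$$

We interpret the bound with $\chi=1$ in two cases.

**Case 1: Each change affects some arms.** Let $c$ range over the $\Gamma$ rounds with $\theta_c\ne\theta_{c-1}$. Call $x$ sensitive to $c$ if $x^\top(\theta_c-\theta_{c-1})\ne0$. The pools may be drawn before play from any joint distribution. Suppose that, for all $t\ge c$, the arms of $\mathcal A_t$ sensitive to $c$ have expected rank at most $s_c$. Considering the last change that affected $x$ gives

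$$\frac1{\tau_t(x)}\le\frac1t+\sum_{c\le t}\frac{\mathbf 1\{x\text{ is sensitive to }c\}}{t-c+1}.$$

Hence $\mathbb E\Lambda\le(1+\ln T)(\kappa+\sum_cs_c)$, and Jensen's inequality yields

$$R(T)=\tilde O\Big(\sqrt{dT\big(\kappa+\textstyle\sum_cs_c\big)}\Big).\tag{5}$$

If a change affects on average a fraction $\rho$ of $K$ offered arms, we can take $s_c=\rho K$, which gives the bound in the introduction. We can always take $s_c=\kappa$, so (5) is never worse than $\tilde O(d\sqrt{(1+\Gamma)T})$.

**Case 2: Approximate invariance.** Define $\tau_t^\Delta(x)$ as in Definition 1, but with a fixed tolerance $\Delta\in(0,1]$ in place of $k^{-1/2}$. Then $\tau_t(x)\ge\min\{\tau_t^\Delta(x),\lfloor\Delta^{-2}\rfloor\}$. So $\Lambda$ exceeds the exposure computed from $\tau^\Delta$ by at most $2\kappa\Delta^2T$, and a tolerance of $T^{-1/2}$ costs only a constant factor. The analysis in [23] requires a tolerance of $\tilde O(\sqrt d/T)$.

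## 4 LOWER BOUNDS

**Theorem 3 (Optimality).** *Let $s$ divide $d$, and let $T=Pkn$ for positive integers $P,k,n$, where $n\ge d^2$ is a multiple of $d$. For every learner there is an environment with standard Gaussian noise, pools of rank at most $s$, fewer than $P$ changes and $\Lambda\le(1+\ln T)Ps/k$, in which*

$$R(T)\ge\tfrac14\sqrt{dT\cdot Ps/k}.$$

*The same lower bound holds with random pools satisfying the hypothesis of Case 1 with $s_c=s/k$. The learner may be told the possible change times.*

Taking $P=k=1$ and $s=\kappa$ gives the term $\sqrt{\kappa dT}$. Other choices give the exposure term, for values of $s_c$ both above and below one. Thus Theorem 2 with Option 1 is minimax optimal up to logarithms throughout this range. The construction uses $2^s$ arms, so optimality is in terms of rank, and it includes two-arm pools.

One might hope to charge only the optimal arm $x_t^*$, or to replace $d$ by the logarithm of the size of a general reward class. Neither is possible.

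**Theorem 4 (Limits).** *Let $T=M^3$ with $M$ even. In each setting below, with at most two arms per pool and no noise, every learner has regret at least $T^{2/3}/32$ in some environment.*

*(a) Rewards are linear, $d=O(\log T)$, and $\sum_t1/\tau_t(x_t^*)\le2+\ln T$.*

*(b) Reward functions belong to a known class of size $M$, and $\sum_t\sum_{x\in\mathcal A_t}1/\tau_t(x)\le3(1+\ln T)$, with ages defined from the mean rewards.*

## 5 CONCLUSIONS & FUTURE WORK

In a linear bandit, a change costs only as much as the offered arms it affects, and the learner need not know which arms those are. This gives a tight form to the benefit of model reuse proposed in [23].

It remains open whether the optimal dependence on $d$ is attainable in polynomial time. We have also not determined the optimal dependence on the number of arms for intermediate pool sizes, or treated pools that react to the learner's choices.

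## 6 APPENDIX

### 6.1 Proof of Theorem 1

**List lengths.** Appending an uncovered arm more than doubles $\det A_{b,w}$. Comparing determinant and trace after $k\ge1$ additions gives $2^k<(1+kT/d)^d$. For $k=m$ this would say $4T^2<1+2LT$, which is false. So every list has fewer than $m$ entries.

**Proof of Eq (3).** Let $k_{b,w,t}$ be the rank of the arms of $\mathcal A_t$ left uncovered by $S_{b,w}$ after the sampling in round $t$. Covered arms stay covered, so the total clock rate throughout that round is at least $k_{b,w,t}$. The expected number of rings equals the expected integral of the rate. Therefore $(w/\ell_b)\,\mathbb E\sum_{t:\,b\ni t}k_{b,w,t}\le m$. Summing over blocks,

$$\mathbb E\sum_t\sum_{b\ni t}k_{b,w,t}\le\frac{mnL}{w}=\frac{2dL^2n}{w}.\tag{6}$$

For $w\ge2$, each arm of level $w$ is uncovered by $S_{b,w/2}$ for some $b\ni t$. Rank is subadditive, so (6) at $w/2$ gives (3). For $w=1$, use $\kappa_{t,1}\le d$. A lost round has $k_{b,T,t}\ge1$ for some $b\ni t$, so (6) at $w=T$ bounds the expected number of lost rounds.

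**The variable $Q_w$.** In the local numbering, put $\delta_0=\theta_0$ and $\delta_b=\theta_b-\theta_{b-\ell_b}$. Then $\|\delta_b\|\le2$. For any block $b'\ni t$, telescoping gives

$$\theta_t=\sum_{b\ni t}\delta_b,\qquad \theta_t-\theta_{b'}=\sum_{b\ni t,\ b>b'}\delta_b.\tag{7}$$

Define $\operatorname{cost}_b(x)=\min\{1,\ell_b(x^\top\delta_b)^2\}$. Using the final lists, let

$$Q_w=\sum_b\sum_{z\in S_{b,w}}\operatorname{cost}_b(z).$$

For $b\ge1$ and $b\ni t$, we claim that $\operatorname{cost}_b(x)\le4\ell_b/\tau_t(x)$. This is immediate if $\tau_t(x)\le2\ell_b$. Otherwise both $b$ and $b-\ell_b$ lie in $(t-\tau_t(x),t]$. Then $|x^\top\delta_b|\le2\tau_t(x)^{-1/2}$, which proves the claim.

The arms carrying clocks are linearly independent. So in round $t$, the list of a block $b\ge1$ accrues cost at rate at most $4\ell_bv_t$, for a duration $w/\ell_b$. These blocks contribute at most $4wL\Lambda(I)$ to $\mathbb EQ_w$. Block $0$ accrues cost at rate at most $\kappa$ for a total duration at most $w$. This proves the bound on $\mathbb EQ_w$.

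**Proof of Eq (4).** Call a witness $z_{b,i}$ *heavy* if $\ell_b(z_{b,i}^\top\delta_b)^2>1$. There are at most $Q_w$ heavy witnesses. For each of them, let $y_{b,i}$ be $z_{b,i}^\top\delta_b$ rounded to the nearest grid point. Set all other entries to zero. The residuals $\xi_{b,i}=z_{b,i}^\top\delta_b-y_{b,i}$ satisfy $\ell_b\xi_{b,i}^2\le\operatorname{cost}_b(z_{b,i})$.

Fix $x\in\mathcal A_{t,w}$ and $b\ni t$. Let $A$ be the current matrix $A_{b,w}$ and $p=A^{-1}x$. With sums over the current list,

$$x^\top\Big(\delta_b-A^{-1}\sum_iy_{b,i}z_{b,i}\Big)=\frac{p^\top\delta_b}{T}+\sum_i(p^\top z_{b,i})\,\xi_{b,i}.$$

Since $x$ is covered, $\|p\|^2/T+\sum_i(p^\top z_{b,i})^2=x^\top A^{-1}x\le1$. By Cauchy–Schwarz, the square of the displayed quantity is at most $4/T+\sum_i\xi_{b,i}^2$. We may enlarge this sum to the final list. By (7), the expert $y$ therefore satisfies

$$\big(x^\top(\theta_t-u_t)\big)^2\le L\sum_{b\ni t}\Big(\frac4T+\sum_i\xi_{b,i}^2\Big).\tag{8}$$

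Block $b$ contains at most $\ell_b$ rounds, and $\sum_b\ell_b\le TL$. Summing (8) over $t$ proves (i).

For (ii), let $b'(t)$ be the largest index $b\ni t$ such that $b=0$ or $S_{b,w}$ has a heavy witness. Set $u_t=\theta_{b'(t)}$. This sequence changes only on entering or leaving a block with a heavy witness, hence at most $2Q_w$ times. All blocks $b\ni t$ with $b>b'(t)$ have $y_{b,i}=0$. The second identity in (7) thus gives (8) again. ∎

### 6.2 Proof of Lemma 1

Condition on the whole sampling process, which is independent of the noise and the coins. The comparators in Theorem 1 are then fixed.

For an observation of level $w$ and an expert $f$, let $a_f=x_t^\top(\bar u_{f,t}-\theta_t)\in[-2,2]$. Its squared loss exceeds that of the true mean by $a_f^2-2a_f\eta$, and

$$\mathbb E_\eta\exp\big(-(a_f^2-2a_f\eta)/4\big)\le e^{-a_f^2/8}\le1-a_f^2/11 .$$

Let $\Phi=\ln\sum_f\pi(f)e^{-E_f/4}$, where $E_f$ is the cumulative excess loss, and put $\hat a=x_t^\top(\hat\theta_{t,w}-\theta_t)$. By Jensen's inequality, each observation decreases $\Phi$ by at least $\hat a^2/11$ in conditional expectation. Initially $\Phi=0$, and always $\Phi\ge\ln\pi(f)-E_f/4$. Hence, summing over observations of level $w$, every fixed $f$ satisfies

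$$\mathbb E\sum\hat a^2\le11\ln\frac1{\pi(f)}+\frac{11}4\,\mathbb E\sum a_f^2.\tag{9}$$

*Option 1.* Take the expert of Theorem 1(i). Since $m\le2T^2$,

$$\ln(1/\pi(f))\le1+Q_w\ln(8T^2m)\le1+3LQ_w.$$

If its largest error on $\mathcal A_{t,w}$ is $\epsilon$, its predictions there have magnitude at most $1+\epsilon$. Rescaling therefore moves them by at most $\epsilon$. By (4), $\sum a_f^2\le4L(4L+Q_w)$.

*Option 2.* Take the expert that resets when the sequence of Theorem 1(ii) changes. It has $\ln(1/\pi(f))\le1+2LQ_w$. Consider a stretch on which that sequence equals $u^*$. Put $\alpha=x^\top(u-u^*)$ and $\zeta=x^\top u-r$. Projection does not increase the distance to $u^*$, so

$$\|u'-u^*\|_{V'}^2\le\|u-u^*\|_V^2+\alpha^2-2\zeta\alpha+\zeta^2\,x^\top V'^{-1}x .$$

Given the past and $x$, we have $\mathbb E\zeta=a_f$ and $\mathbb E\zeta^2\le5$. Also

$$\alpha^2-2a_f\alpha=\big(x^\top(\theta_t-u^*)\big)^2-a_f^2 .$$

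Finally, $x^\top V'^{-1}x\le\ln(\det V'/\det V)$, and these terms sum to at most $d\ln(1+T)\le dL$ over the stretch. Telescoping on each stretch and using (4),

$$\mathbb E\sum a_f^2\le(2Q_w+1)(1+5dL)+L(4L+Q_w).$$

In both options, the right side of (9) is $O(\chi L(L+Q_w))$. The left side is at least $H^{-1}\mathbb E\sum_te_{t,w}^2$. Averaging over the sampling and using the bound on $\mathbb EQ_w$ proves the lemma. ∎

### 6.3 Proof of Lemma 2

**Existence of the proposal.** Let $q^*$ maximize the concave function

$$\mathbb E_q\hat r+\sum_w\frac w\gamma\ln\det\Sigma_w(q).$$

Its partial derivative at $x\in\mathcal A_{t,w}$ is $\hat r(x)+\frac w\gamma x^\top\Sigma_w^{-1}x$. The $q$-average of these derivatives is $\mathbb E_q\hat r+D_t/\gamma$. First-order optimality thus gives (2) for $q^*$, with $D_t/\gamma$ on the right.

If $D_t=0$, the pool is $\{0\}$. Otherwise $D_t/\gamma\ge1/T$. Mixing $q^*$ with any distribution at weight $\epsilon=1/(12T)$ raises the left side of (2) by at most $2\epsilon+2\epsilon(D_t/\gamma+2)\le D_t/\gamma$, because $|\hat r|\le1$. The convex feasible set therefore contains an $\epsilon$-scaled simplex, and the ellipsoid method finds a solution in polynomial time.

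**Regret.** Consider a round that is not lost, and let its best arm $x^*$ have level $w^*$. By Cauchy–Schwarz and the AM–GM inequality,

$$x^{*\top}\theta_t-\hat r(x^*)\le\frac{w^*}\gamma\,x^{*\top}\Sigma_{w^*}^{-1}x^*+\frac{\gamma\,e_{t,w^*}^2}{4w^*},$$

$$\mathbb E_{q_t}\big[\hat r(x)-x^\top\theta_t\big]\le\sum_{w:\,\kappa_{t,w}\ge1}e_{t,w}\le\frac{D_t}\gamma+\sum_w\frac{\gamma\,e_{t,w}^2}{4w}.$$

Adding (2) at $x^*$ shows that the proposal has regret at most

$$\frac{3D_t}\gamma+\frac\gamma2\sum_w\frac{e_{t,w}^2}{w}.$$

There are $L$ levels, and a lost round costs at most $2$. By Theorem 1 and Lemma 1, the total expected regret is at most

$$\frac{12dL^3n}\gamma+\frac\gamma2C_1H\chi L^3(\kappa+\Lambda(I))+2\min\{n,2dL^2\}.$$

Since $\kappa+\Lambda(I)\le2\kappa\beta$, each term is $O(L^3\sqrt{H\chi\kappa d\beta n})$. ∎

### 6.4 Proof of Theorem 2

Put $\bar\Lambda=1+\Lambda/\kappa$. Condition on the history before an epoch that starts at $a$ with guess $\beta$. If $\beta>T$, no interval is eligible, so the epoch is the last and costs at most $2T\le2\sqrt{\beta T}$. Assume now that $\beta\le T$.

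**Setup.** Continue the main ensemble to time $T$ as if the epoch never ended. Let $\mathcal F$ be generated by the fair coins and this entire run. It does not involve the variables $J_t$, the launches, the auditors' randomness, or the draws and noise in audit rounds. Let $g_t$ be the regret of the main proposal in audit rounds, and zero in training rounds. It is $\mathcal F$-measurable. Write $g(I)=\sum_{t\in I}g_t$.

For every eligible $I$, define its auditor's run as if it were launched and never stopped. Let $h_t\ge0$ be the regret of its proposal in audit rounds, and zero otherwise, and put $\sigma_I=G\sqrt{|I|}$. Given $\mathcal F$, runs on disjoint intervals are independent of each other and of the launch coins. Lemma 2 applies to each run, with the training rounds hidden. Say that a run *alarms* if its score first leaves $(-6\sigma_I,6\sigma_I)$ upward.

An increment of $Z_I$ has conditional mean $g_t-h_t$. Its centered moment generating function is at most $e^{\lambda^2H^2}$, by Hoeffding's lemma and the noise assumption. Let $\mathcal E_I$ be the event that $Z_I$ stays within $\sigma_I$ of the partial sums of $g_t-h_t$ throughout $I$. The maximal Azuma inequality gives

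$$\mathbb P(\mathcal E_I^c\mid\mathcal F)\le2e^{-G^2/(4H^2)}\le T^{-3}.$$

Given $\mathcal F$, three facts follow.

**(A)** *If $\Lambda(I)\le\kappa$ and $g(I)\ge11\sigma_I$, the run alarms with probability at least $1/2$.* By Lemma 2 and Markov's inequality, $\sum_{t\in I}h_t\le4\sigma_I$ with probability at least $3/4$. On this event and $\mathcal E_I$, the score never falls below $-5\sigma_I$ and ends at or above $6\sigma_I$.

**(B)** *Every run alarms with probability at most $g(I)/(5\sigma_I)+T^{-3}$.* On $\mathcal E_I$, an alarm requires $g(I)\ge5\sigma_I$.

**(C)** *A launched auditor adds at most $10\sigma_I/H$ to the expected regret, relative to playing the main proposals.* It plays with probability $1/H$ in each audit round while it runs. The addition is therefore $H^{-1}\mathbb E\sum(h_t-g_t)$, summed over those rounds. Before its last round its score exceeds $-6\sigma_I$, so on $\mathcal E_I$ the sum is at most $7\sigma_I+2$. Off $\mathcal E_I$ it is at most $2T$.

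By (C), all auditors together add at most $\sum_I10p_I\sigma_I/H\le10G\sqrt{\beta T}$.

**Regret of the main proposals.** Call the maximal eligible intervals with $\Lambda(I)\le\kappa$ *cells*. They partition $[a,T]$, since $v_t\le\kappa$. At most $\beta$ cells have length $T/\beta$. The dyadic parent of a shorter cell either leaves $[a,T]$ or has exposure above $\kappa$. At each length this allows at most $1+2\Lambda/\kappa$ cells. So there are at most $\beta+2L\bar\Lambda$ cells.

Call a dyadic interval $I$ inside a cell *critical* if $g(I)\ge11\sigma_I$. Single rounds are not critical, because $g_t\le2$. Halve each cell recursively until every piece is non-critical. Each final piece is a cell or half of a critical interval.

Let $\nu$ be the last round of the epoch. Let $N_j$ count the critical intervals of length $2^j$ that start by round $\nu$. Summing over the pieces that start by $\nu$, and applying Cauchy–Schwarz to the cells,

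$$g([a,\nu])\le11G\Big(\sqrt{T(\beta+2L\bar\Lambda)}+\sqrt2\sum_j2^{j/2}N_j\Big).$$

Given $\mathcal F$, the critical intervals of length $2^j$ form a fixed sequence. Call one *successful* if its launch coin succeeds and its run alarms. By (A), they are successful independently, each with probability at least $\frac12\sqrt{\beta2^j/T}$. The epoch ends no later than the end of the $2L\beta$-th successful interval. Hence

$$\mathbb EN_j\le4L\beta\sqrt{T/(\beta2^j)},\qquad\text{that is,}\qquad 2^{j/2}\,\mathbb EN_j\le4L\sqrt{\beta T}.$$

The fair coin in round $t$ is independent of the main proposal in that round and of the event $\{t\le\nu\}$. So the main proposals have total expected regret $2\,\mathbb Eg([a,\nu])$ during the epoch. Adding the auditors' cost, the epoch has expected regret

$$O\Big(G\sqrt T\,\big(L^2\sqrt\beta+\sqrt{L\bar\Lambda}\big)\Big).\tag{10}$$

**Large guesses are rarely rejected.** Suppose $\beta\ge\bar\Lambda$. Lemma 2 gives $\mathbb Eg([a,T])\le G\sqrt{\beta T}$. By (B), the expected number of alarms is at most

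$$\sum_Ip_I\Big(\frac{\mathbb Eg(I)}{5\sigma_I}+T^{-3}\Big)\le\frac{L\beta}5+2T^{-2}\le\frac{L\beta}2 .$$

By Markov's inequality, another epoch starts with probability at most $1/4$.

**Summing over epochs.** Since $\bar\Lambda\le T+1$, at most $L$ guesses are below $\bar\Lambda$. By (10), their epochs cost $O(GL^2\sqrt{\bar\Lambda T})$ in total. The first remaining guess is below $4\bar\Lambda$. From then on, (10) at most doubles from one epoch to the next, while the probability of reaching the epoch falls by a factor of at least four. Therefore

$$R(T)=O\big(GL^2\sqrt{\bar\Lambda T}\big)=O\big(L^{11/2}\sqrt{\chi dT(\kappa+\Lambda)}\big).\qquad∎$$

### 6.5 Proof of Theorem 3

We repeat the standard hypercube construction [17, Chapter 24]. Divide time into $P$ phases of length $kn$. The rounds in one residue class modulo $k$ are *active*, and all other pools are $\{0\}$.

Split the coordinates into $d/s$ groups of size $s$. In each phase, assign $n'=ns/d$ active rounds to each group. In those rounds, offer the hypercube $\{\pm s^{-1/2}\}^s$ on the group's coordinates.

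In each phase, draw the coordinates of $\theta$ independently and uniformly from $\{\pm\frac12\sqrt{s/n'}\}$. Then $\|\theta\|^2=d^2/(4n)\le1$.

Flipping one coordinate in one phase shifts the mean reward by $1/\sqrt{n'}$ in exactly $n'$ rounds. The two laws of the history have KL divergence $1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. In each of these rounds, the learner therefore chooses the wrong sign in that coordinate with probability at least $1/4$, at a cost of $1/\sqrt{n'}$. Summing over rounds, coordinates and phases, the average regret is at least

$$\tfrac14Pd\sqrt{n'}=\tfrac14\sqrt{dT\cdot Ps/k}.$$

This holds for every residue class. For class $0$, all arms in the $i$th active round of a phase have age at least $ik$, so $\Lambda\le(1+\ln T)Ps/k$. For a uniformly random class, each pool has expected rank $s/k$. In either case, some fixed parameter sequence attains at least the average regret. ∎

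### 6.6 Proof of Theorem 4

There is a safe arm $z_0$ with reward $1/4$, and there are risky arms $z_1,\dots,z_M$. Use $M/2$ phases of length $2M^2$, each with an independent uniform index $i^*$. The first half of a phase offers only $z_0$. The second half cycles $M$ times through the pools $\{z_0,z_i\}$. When offered, $z_{i^*}$ has reward $1/2$ and every other risky arm has reward $0$.

**Regret.** Fix the learner's randomness and the earlier phases. Consider the run in which all risky arms return $0$. Let $F$ contain the first $M/2$ distinct risky arms played in that run, or all of them if there are fewer. With probability at least $1/2$, we have $z_{i^*}\notin F$.

On this event there are two cases. If $|F|=M/2$, the true run also plays all of $F$ and loses at least $M/8$. Otherwise it never plays $z_{i^*}$ and loses at least $M/4$. Each phase thus costs at least $M/16$ in expectation, and the total is at least $M^2/32=T^{2/3}/32$.

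**Part (a).** Choose unit vectors $z_1,\dots,z_M$ with $|z_i^\top z_j|\le1/2$ for $i\ne j$. Normalized random sign vectors in dimension $O(\log M)$ achieve this, by Hoeffding's inequality. Let $z_0$ be a unit vector in one additional coordinate. When $z_i$ with $i\ne i^*$ is offered, put $\alpha=z_i^\top z_{i^*}$ and

$$\theta_t=\frac{z_0}4+\frac{z_{i^*}-\alpha z_i}{2(1-\alpha^2)}.$$

In all other rounds put $\theta_t=z_0/4+z_{i^*}/2$. Then $\|\theta_t\|^2\le\frac1{16}+\frac13$, and the offered arms have the required rewards.

The reward of $z_0$ never changes, and that of $z_{i^*}$ is constant throughout the phase. The best arm is $z_{i^*}$ in $M^2/2$ rounds, each time with age at least $M^2$. In the other rounds it is $z_0$, with age $t$. So $\sum_t1/\tau_t(x_t^*)\le2+\ln T$.

**Part (b).** Use the $M$ functions given by $f_i(z_0)=1/4$ and $f_i(z_j)=\frac12\mathbf 1\{i=j\}$ for $j\ge1$. The function $f_{i^*}$ is in force throughout its phase.

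The safe arm and the risky arms that have not yet changed contribute at most $2(1+\ln T)$. Now fix a phase. For each $k\ge0$, at most two risky arms last changed at the start of the phase $k$ phases earlier. Each is offered $M$ times in the current phase, with age at least $(k+1)M^2$. Such arms contribute at most $2(1+\ln T)/M$ per phase, hence at most $1+\ln T$ in total. ∎
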